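\documentclass[10pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hXi}{\widehat{\Xi}}
\newcommand{\fine}{\mathrm{f}}
\newcommand{\coarse}{\mathrm{c}}
\DeclareMathOperator{\trace}{trace}

\title{The optimal cost exponent of multilevel Monte Carlo inference with
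neural networks for uniformly elliptic coupled forward-backward
stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Keywords:} Forward-backward stochastic differential equations,
neural networks, multilevel Monte Carlo, couplings, Wasserstein distance, and
complexity.

\noindent\textit{MSC codes:} 65C05, 65C30, 60H35, 65Y20, and 68T07.

\begin{abstract}
When a coupled forward-backward stochastic differential equation is simulated
with a neural network in place of its decoupling field, the network enters the
diffusion coefficient. Suppose that a network with uniform error $\delta$ costs
$\delta^{-\gamma}$ to evaluate. Strong error bounds then lead to a cost of
$\varepsilon^{-2-\gamma}$ for accuracy $\varepsilon$. We reduce the exponent for
expectations from $2+\gamma$ to $\max\{2,\gamma\}$, up to an arbitrarily small
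loss. We assume bounded coefficients and uniform ellipticity, and that the
coefficients, the field, and the networks are uniformly Lipschitz in space and
$\frac12$-H\"older in time. The result covers every Lipschitz functional of the
forward path, a running integral of the solution, and finitely many values of the
backward process. For $\gamma>2$ we also sample these quantities to Wasserstein
accuracy $\varepsilon$ at cost $O(\varepsilon^{-\gamma})$, the order of a single
network evaluation. The levels are coupled by explicit rotations of the Brownian
increments, which preserve the telescoping sum exactly. Among methods which have
a fixed budget, see the field only through the networks, and treat the functional
as a black box, both exponents are optimal in the worst case, whereas strong
approximation requires the exponent $2+\gamma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

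Coupled forward-backward stochastic differential equations describe systems whose
dynamics depend on a value which is itself determined by the future, as in
stochastic control or in markets with feedback. In high dimensions they are
commonly treated in two stages \cite{ehj,raissi}. A neural network is first
trained to approximate the function which maps the forward state to the backward
one. The network is then inserted into the forward equation, and paths are
simulated. The second stage is called inference.

Sheridan-Methven \cite{sm} asks how this stage should be combined with multilevel
Monte Carlo, so that each level uses a network which is accurate enough but no
more accurate than it needs to be. That work bounds the strong error by the larger
of the network error and $\Delta t^{1/2}$, and proposes refining the network and
the time step together. For accuracy $\varepsilon$, a path on the finest level
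then calls an $\varepsilon$-accurate network $\varepsilon^{-2}$ times. If each
call costs $\varepsilon^{-\gamma}$, that path alone costs
$\varepsilon^{-2-\gamma}$.

When the network enters only the drift, its errors can be averaged in time, and
Jacot \cite{jacot} has shown that the accurate networks then need to be called
only rarely. Errors in a diffusion coefficient do not average out along a given
Brownian path, because they enter the It\^o isometry squared. They do average out
in the \emph{law} of the path. To use this in multilevel Monte Carlo we must turn
closeness in law into closeness of two paths that can be computed together
cheaply. This report constructs such a coupling and determines the resulting cost
exponent.

\subsection{Contributions of this report}

Throughout, the coefficients are bounded and the diffusion is uniformly elliptic.
The coefficients and the decoupling field are Lipschitz in space and
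$\frac12$-H\"older in time. Networks of every uniform accuracy $\delta$ are
available at cost $\delta^{-\gamma}$ per call. The coupling between the two
equations may be strong, and the derivatives of the networks need not converge.

\begin{description}[font=\normalfont\itshape]
\item[The cost of an expectation:] If the networks also have uniformly bounded
Lipschitz and H\"older constants, root mean square error $\varepsilon$ is achieved
at cost $O(\varepsilon^{-\max\{2,\gamma\}-\eta})$ for every $\eta>0$
(Theorem~\ref{thm:mlmc}). The functional need only be Lipschitz. It may depend on
the whole forward path, a running integral of the solution, and finitely many
values of the backward process.

\item[The cost of a sample:] The same quantities can be sampled to Wasserstein
accuracy $\varepsilon$ at cost $O(\varepsilon^{-\gamma})$ if $\gamma>2$, and
$O(\varepsilon^{-2}\log^7(1/\varepsilon))$ otherwise
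(Theorem~\ref{thm:sample}). Here the networks need only be measurable.

\item[A computable coupling:] Both results use a sequence of $2d\times2d$ rotations
of the Brownian increments. It converts a covariance error which is small, and much
smaller on average, into a path error governed by the averages
(Theorem~\ref{thm:coupling}).

\item[Lower bounds:] For the inference methods of Section~\ref{sec:cost}, the
exponent $\max\{2,\gamma\}$ for expectations is optimal, and so is the sampling
cost for $\gamma>2$. Strong approximation requires cost of order at least
$\varepsilon^{-2-\gamma}$. So do general Lipschitz functionals of the whole
backward path, which is why we exclude them (Theorem~\ref{thm:lower}).
\end{description}

\subsection{Structure of this report}

Section~\ref{sec:prelim} gives the assumptions, the cost model, and the earlier
work. Section~\ref{sec:analysis} contains the algorithms, theorems, and proofs.
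Section~\ref{sec:future} lists open questions, and Section~\ref{sec:conclusions}
concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a
matrix, $|x|_\infty=\sup_{t\le1}|x_t|$ for a path, and $\|\cdot\|_q$ for the norm of
$L^q(\Omega)$.

\subsection{Forward-backward stochastic differential equations}

After rescaling time to $[0,1]$, consider
\begin{equation}\label{eq:fbsde}
\begin{aligned}
\mathrm{d}X_t&=a(t,X_t,Y_t,Z_t)\dd t+b(t,X_t,Y_t,Z_t)\dd W_t,& X_0&=x_0\in\R^d,\\
\mathrm{d}Y_t&=\phi(t,X_t,Y_t,Z_t)\dd t+Z_t^\top\dd W_t,& Y_1&=g(X_1).
\end{aligned}
\end{equation}
We suppose there is a solution of the form $Y_t=u(t,X_t)$ and $Z_t=z(t,X_t)$; see
\cite{mpy} for sufficient conditions. Let $v=(u,z)$, or simply $v=u$ if $Z$ appears
neither in the forward equation nor in the quantity of interest. We call $v$ the
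\emph{field}. Then
\begin{equation}\label{eq:closed}
\mathrm{d}X_t=a(t,X_t,v(t,X_t))\dd t+b(t,X_t,v(t,X_t))\dd W_t .
\end{equation}
Only \eqref{eq:closed} is used below, so the results apply equally to other
equations with an expensive coefficient $v$. We also fix a real function
$f(t,x,y)$, which will be integrated along the solution.

\begin{definition}
A function $\varphi(t,w)$ is \emph{regular} with constant $L$ if
$|\varphi(t,w)-\varphi(s,w')|\le L(|t-s|^{1/2}+|w-w'|)$ for all arguments.
\end{definition}

\begin{assumption}\label{a:reg}
The functions $a$, $b$, and $f$ are bounded and regular, and $v$ is regular.
\end{assumption}

\begin{assumption}\label{a:ell}
There is a $\lambda>0$ such that $bb^\top\ge\lambda I$ everywhere.
\end{assumption}

\subsection{Neural networks}

\begin{assumption}\label{a:net}
There is a $\gamma>0$ such that for each $\delta\in(0,1]$ we have a measurable
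function $v^\delta$ with $\sup|v^\delta-v|\le\delta$, and one evaluation of
$v^\delta$ costs $\delta^{-\gamma}$.
\end{assumption}

\begin{assumption}\label{a:lip}
The functions $v^\delta$ are regular with a constant independent of $\delta$.
\end{assumption}

Ellipticity, uniform accuracy, and a Lipschitz bound on the network are also
assumed in \cite{sm}, and the cost law is that of \cite{jacot}. Our boundedness
assumption is stronger than the linear growth allowed in \cite{sm}. The time
regularity in Assumption~\ref{a:lip} can always be arranged by interpolating
$v^\delta$ linearly in time on a grid of step about $\delta^2$, which changes its
error and cost by constant factors. Nothing about the architecture is used.

We rescale space so that $bb^\top\ge3I$, and collect the coefficients as
\[
F(t,x)=(\alpha,A,\varphi)(t,x):=(a,bb^\top,f)(t,x,v(t,x)).
\]
Let $F^\delta$ be the same function with $v^\delta$ in place of $v$. Let $L\ge1$ be
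a regularity constant for $(a,bb^\top,f)$, $v$, and $F$, and also for all
$F^\delta$ when Assumption~\ref{a:lip} is in force. In the upper bounds we replace
$v^\delta$ by $v^{\delta/L}$, which multiplies costs by $L^\gamma$, so that
\[
\sup|F^\delta-F|\le\delta .
\]
Finally let $B:=\sup(|a|+\trace(bb^\top)+|f|)$. Then $|F|,|F^\delta|\le B$ and
$3d\le B$.

\subsection{Multilevel Monte Carlo}

Fix dates $t_1,\dots,t_m\in[0,1]$. We are interested in $\Xi:=\Phi(X)$, where
\[
\Phi(x):=\Bigl(x,\ \int_0^{\cdot}\varphi(s,x_s)\dd s,\ (v(t_i,x_{t_i}))_{i\le m}\Bigr).
\]
Thus $\Xi$ consists of the forward path, the running integral of $f$ along the
solution, and the backward variables at the given dates. We measure it by the sum
of the three supremum norms. The map $\Phi$ is then $(1+2L)$-Lipschitz. The
Wasserstein distance $\cW_2(\Xi,\Xi')$ is the infimum of $\|\Xi-\Xi'\|_2$ over all
couplings of the two laws.

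Our aim is to compute $\E(P(\Xi))$ for a $1$-Lipschitz functional $P$. Given
approximations $\hXi_\ell$, multilevel Monte Carlo \cite{giles,heinrich} estimates
each term of
\begin{equation}\label{eq:telescope}
\E(P(\hXi_{\ell_*}))=\E(P(\hXi_1))
+\sum_{\ell=2}^{\ell_*}\E\bigl(P(\hXi^{\fine}_\ell)-P(\hXi^{\coarse}_\ell)\bigr)
\end{equation}
independently. Here $\hXi^{\fine}_\ell$ must have the law of $\hXi_\ell$, and
$\hXi^{\coarse}_\ell$ must have the law of $\hXi_{\ell-1}$. Their joint law is ours
to choose.

\subsection{Training and inference}\label{sec:cost}

An \emph{inference method} is an adaptive randomised algorithm which knows $a$,
$b$, and $f$, learns about $v$ only by evaluating networks, and learns about $P$
only by evaluating it. Its \emph{budget} is a bound on its cost which holds on
every run.

Networks are charged as in Assumption~\ref{a:net}. A fixed polynomial in $d$ is
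charged for evaluating $a$, $b$, or $f$, for drawing a uniform variable or Gaussian
vector, and for an operation on $d\times d$ matrices, including a square root.
Evaluating $P$ on piecewise linear paths with $N$ nodes costs $N$ such units.
Training is not charged, except in Remark~\ref{r:training}.

\subsection{Previous research}

The question comes from Sheridan-Methven \cite{sm}, who studies the scheme of
Raissi \cite{raissi}. The same work reports small four-way differences in the
network and the time step for a decoupled example, and leaves their analysis open.
Such differences are the basis of multi-index Monte Carlo \cite{hnt}, and we return
to them in Remark~\ref{r:fourway}. Whether training delivers accurate networks is a
separate question; see \cite{hl} for error estimates and \cite{pt} for the bias of
the one-step loss. Multilevel methods have also been used for training \cite{ghrs}
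and for correcting a trained solution of a semilinear equation \cite{fsyl}.

The closest complexity result is due to Jacot \cite{jacot}. For additive noise and
Lipschitz networks in the drift, that paper evaluates the difference of consecutive
networks with a small probability at each step. It obtains strong error
$\varepsilon$ at expected network cost $O(\varepsilon^{-\gamma})$ when $\gamma>2$.
We take from it the principle of calling accurate networks rarely, and the rates at
which to call them. A related multigrid idea for backward paths appears in
\cite{hjkn}. Theorem~\ref{thm:lower} shows that Jacot's strong guarantee cannot
extend to networks in the diffusion under our assumptions. Random evaluation times
and inexact coefficients of a fixed accuracy are studied in \cite{mp}.

Couplings which do not share the Brownian path have a long history. Matching
increments on dyadic intervals goes back to Koml\'os, Major and Tusn\'ady
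\cite{kmt}. Cruzeiro, Malliavin and Thalmaier \cite{cmt} rotate the driving noise
to remove L\'evy areas. Davie \cite{davie}, Alfonsi, Jourdain and Kohatsu-Higa
\cite{ajk}, and Flint and Lyons \cite{fl} obtain Wasserstein rates which exceed the
strong rate. Belomestny and Nagapetyan \cite{bn} couple the levels of weak schemes.
These numerical results assume that the coefficients can be evaluated exactly.
Splitting an additive noise off an elliptic diffusion is a standard coupling device
\cite{pw}. Our construction adds a delay to the covariance error which doubles with
each dyadic scale. This makes every step of the coupling conditionally Gaussian,
and hence computable, even though the schemes have long memory.

\section{Numerical analysis}\label{sec:analysis}

We first define the scheme and show that its coefficients are correct on average.
We then construct the coupling and apply it twice: against the exact equation to
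bound the bias, and against a coarser scheme to bound the variance. The lower
bounds come last.

\subsection{Convenient notation}

The letter $C$ denotes an absolute constant. Adapting the notation of \cite{sm}, we
write $p\preceq p'$ if $p\le cp'$, where $c$ depends only on $L$, $\gamma$, $m$, and
$B$, and grows at most polynomially in $B$. In Section~\ref{sec:mlmc} it may also
depend on $\eta$. The upper bounds are therefore polynomial in $d$ whenever $L$ is
bounded and $B$ is polynomial in $d$.

\begin{definition}
For a bounded process $R$ on $[0,1]$, let
\[
\omega_k(R):=\max_{0\le i<2^k}\Bigl|\int_{i2^{-k}}^{(i+1)2^{-k}}R_t\dd t\Bigr|,
\qquad
[R]:=\sum_{k\ge0}\sqrt{1+k}\;2^{k/2}\,\|\omega_k(R)\|_4 .
\]
\end{definition}

This is a seminorm. Expanding $t$ in binary gives
\begin{equation}\label{eq:chain}
\Bigl\|\sup_{t\le1}\Bigl|\int_0^tR_s\dd s\Bigr|\Bigr\|_4\le[R].
\end{equation}

We use four standard facts.
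\begin{enumerate}[label=(F\arabic*)]
\item\label{f:max} If $\|\zeta_i\|_q\le\sigma\sqrt q$ for all $q\ge2$ and $i\le N$,
then $\|\max_i|\zeta_i|\|_4\le C\sigma\sqrt{1+\log N}$. (Take $q=4+\log N$.)
\item\label{f:azuma} Martingale differences in a Euclidean space with
$|d_i|\le\sigma$ satisfy $\|\sum_{i\le N}d_i\|_q\le C\sigma\sqrt{qN}$ for $q\ge2$
\cite[Theorem 3.5]{pinelis}.
\item\label{f:gauss} A centred Gaussian element $\zeta$ of a separable Banach space
satisfies $\|\zeta\|_q\le C\sqrt q\,\|\zeta\|_2$ for $q\ge2$
\cite[Section 3.1]{lt}.
\item\label{f:matrix} If $\psi$ is $c$-Lipschitz on an interval containing the
spectra of symmetric matrices $S$ and $S'$, then $|\psi(S)-\psi(S')|\le c|S-S'|$.
Indeed, in terms of their eigenpairs,
$|\psi(S)-\psi(S')|^2=\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda'_j))^2(e_i^\top e'_j)^2$.
\end{enumerate}

\subsection{Holding the network corrections}

\begin{definition}
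A \emph{schedule} $\cS$ consists of accuracies $\delta_1,\dots,\delta_K$, with
$\delta_1\le1/400$ and $\delta_{j+1}\le\delta_j/2$, and holding times
$h_j=2^{-n_j}$, with integers $n_1\ge\dots\ge n_K\ge0$. We put $h:=h_1$,
$\delta_0:=1$, and
\[
e(\cS):=\delta_K+\sum_{j=1}^K\delta_{j-1}\sqrt{h_j}\,(1+n_j)^2 .
\]
\end{definition}

Let $G_1:=F^{\delta_1}$ and $G_j:=F^{\delta_j}-F^{\delta_{j-1}}$ for $j\ge2$. Then
\begin{equation}\label{eq:Gsize}
\sup|G_j|\le B\delta_{j-1},\qquad \sum_{j\ge2}\sup|G_j|\le3\delta_1 .
\end{equation}
For $0\le i<1/h_j$ draw independent \emph{sampling times} $U_{j,i}$, uniform on
$[(i-1)h_j,ih_j)$. For a continuous path $x$, define
\begin{equation}\label{eq:held}
F^{\cS}_t(x)=(\alpha^{\cS}_t,A^{\cS}_t,\varphi^{\cS}_t)(x)
:=\sum_{j=1}^KG_j\bigl(U_{j,i_j},x_{U_{j,i_j}}\bigr),
\qquad i_j=\lfloor t/h_j\rfloor,\quad t<1 .
\end{equation}
Here and below, $(s,x_s)$ is read as $(0,x_0)$ when $s<0$. Each correction is thus
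evaluated at a random time in one of its blocks, and held throughout the next block.
By \eqref{eq:Gsize}, for every path,
\begin{equation}\label{eq:heldbounds}
A^{\cS}\ge2I,\qquad \trace A^{\cS}\le2B,\qquad |\alpha^{\cS}|\le2B .
\end{equation}
Holding is what keeps the covariance positive definite. Dividing a rarely evaluated
correction by its probability need not do so.

\begin{algorithm}[One sample]\label{alg:sample}\leavevmode
\begin{enumerate}
\item Draw the sampling times, independently of $W$.
\item Solve
$\mathrm{d}\hX_t=\alpha^{\cS}_t(\hX)\dd t+A^{\cS}_t(\hX)^{1/2}\dd W_t$ with
$\hX_0=x_0$.
\item Return $\hXi$, consisting of the linear interpolant of $\hX$ on the grid
$h\mathbb{Z}$, the path $\int_0^\cdot\varphi^{\cS}_s(\hX)\dd s$, and the values
$v^{\delta_K}(t_i,\hX_{t_i})$.
\end{enumerate}
\end{algorithm}

The coefficients are constant on each step $[ih,(i+1)h)$ and are known at its start.
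Hence $\hX$ can be simulated exactly, by Gaussian increments, at the grid points,
sampling times, and dates. The cost satisfies
\begin{equation}\label{eq:cost}
\operatorname{cost}(\cS)\preceq\sum_{j=1}^Kh_j^{-1}\delta_j^{-\gamma}.
\end{equation}

Write $\Theta_h(x):=\sqrt{2h}+\sup_{|t-s|\le2h}|x_t-x_s|$.

\begin{lemma}\label{l:defect}
Let Assumptions~\ref{a:reg}--\ref{a:net} hold. Let $x$ be an It\^o process whose
drift has norm at most $2B$ and whose covariance has trace at most $2B$. Suppose
that each $U_{j,i}$ is independent of the pair
$((x_t)_{t\le ih_j},(U_{j,i'})_{i'<i})$. Then $R_t:=F^{\cS}_t(x)-F(t,x_t)$ satisfies
\[
[R]\preceq e(\cS),\qquad
\sup_t|R_t|\le\tfrac1{100}+L\Theta_h(x),\qquad
\|\Theta_h(x)\|_4\preceq\sqrt{h(1+n_1)}\le e(\cS).
\]
\end{lemma}

The independence condition holds if $x$ is independent of the sampling times. It
also holds for the path of Algorithm~\ref{alg:sample}, because $U_{j,i}$ is not used
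before time $ih_j$.

\begin{proof}
Put $g_j(t):=G_j(t,x_t)$ and $R^j_t:=g_j(U_{j,\lfloor t/h_j\rfloor})-g_j(t)$. Then
\[
R_t=\sum_jR^j_t+(F^{\delta_K}-F)(t,x_t).
\]
The last term has $\omega_k\le\delta_K2^{-k}$, so its seminorm is at most
$C\delta_K$.

Fix $j$ and put $c_j=B\delta_{j-1}$. For $k\ge n_j$ we use
$\omega_k(R^j)\le2c_j2^{-k}$. For $k<n_j$, a dyadic interval of length $2^{-k}$ has
the form $[ph_j,p'h_j]$ with integers $p<p'$, and
\[
\int_{ph_j}^{p'h_j}R^j_t\dd t
=\sum_{i=p}^{p'-1}d_i+\int_{(p-1)h_j}^{ph_j}g_j\dd t-\int_{(p'-1)h_j}^{p'h_j}g_j\dd t,
\qquad
d_i:=h_jg_j(U_{j,i})-\int_{(i-1)h_j}^{ih_j}g_j\dd t .
\]
The pair in the hypothesis determines $g_j$ up to time $ih_j$ and all $d_{i'}$ with
$i'<i$. Given that pair, $U_{j,i}$ is uniform, so $d_i$ has mean zero. The $d_i$ are
therefore martingale differences, and $|d_i|\le2c_jh_j$. By \ref{f:azuma}, the
integral has $L^q$ norm at most $Cc_j(qh_j2^{-k})^{1/2}$. By \ref{f:max},
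\[
\|\omega_k(R^j)\|_4\le Cc_j\bigl((1+k)h_j2^{-k}\bigr)^{1/2}.
\]
Consequently
\[
[R^j]\le Cc_j\Bigl(\sqrt{h_j}\sum_{k<n_j}(1+k)+\sum_{k\ge n_j}\sqrt{1+k}\,2^{-k/2}\Bigr)
\le Cc_j\sqrt{h_j}\,(1+n_j)^2 .
\]
Summing over $j$ proves the first bound.

For the second, let $U$ be the sampling time of $G_1$ in use at time $t$, so that
$|t-U|\le2h$. By \eqref{eq:Gsize},
\[
|R_t|\le|F(U,x_U)-F(t,x_t)|+\delta_1+3\delta_1\le L\Theta_h(x)+\tfrac1{100}.
\]

For the third, apply the exponential martingale inequality to each coordinate. It
shows that the oscillation of $x$ on a fixed interval of length $r$ has $L^q$ norm
$\preceq\sqrt{qr}$. Now use \ref{f:max} on the intervals $[ih,(i+3)h]\cap[0,1]$.
\end{proof}

The three components of $\hXi-\Phi(\hX)$ are bounded by $\Theta_h(\hX)$,
$\sup_t|\int_0^tR_s\dd s|$, and $\delta_K$. The lemma and \eqref{eq:chain} thus give
\begin{equation}\label{eq:output}
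\|\hXi-\Phi(\hX)\|_2\preceq e(\cS).
\end{equation}

\subsection{Coupling by rotations}

The basic operation moves covariance between the two halves of a window without
changing the total increment. For symmetric matrices $S_1,S_2$ with spectra in
$[\frac12,\frac32]$, put $\Sigma=S_1+S_2$, $\Pi=S_1^{-1}+S_2^{-1}$, and
\[
Q(S_1,S_2):=
\begin{pmatrix}
\Sigma^{-1/2}S_1^{1/2}&\Sigma^{-1/2}S_2^{1/2}\\
\Pi^{-1/2}S_1^{-1/2}&-\Pi^{-1/2}S_2^{-1/2}
\end{pmatrix}.
\]
Block multiplication gives $QQ^\top=I_{2d}$, whether or not $S_1$ and $S_2$ commute.

\begin{lemma}\label{l:rotation}
Let $(S_1,S_2)$ and $(S'_1,S'_2)$ be two such deterministic pairs with
$S_1+S_2=S'_1+S'_2$. Let $V$ be a Brownian motion on $[0,2\tau]$, and put
\[
\xi:=\tau^{-1/2}(V_\tau,\ V_{2\tau}-V_\tau),\qquad
\xi':=Q(S'_1,S'_2)^\top Q(S_1,S_2)\,\xi .
\]
Let $V'$ be the continuous path starting at zero whose increments over the two
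halves are $\sqrt\tau\,\xi'$, and for which $V'-V$ is affine on each half. Then $V'$
is a Brownian motion. Regard the pairs as step functions $S$ and $S'$, and put
$M=\int S^{1/2}\dd V$ and $M'=\int S'^{1/2}\dd V'$. Then
\[
M_{2\tau}=M'_{2\tau},\qquad
\Bigl\|\sup_{t\le2\tau}|M_t-M'_t|\Bigr\|_q\le C\sqrt{q\tau}\,|S_1-S'_1|
\quad(q\ge2).
\]
\end{lemma}

\begin{proof}
Write $Q$ and $Q'$ for the two orthogonal matrices. The vector $\xi'$ is standard
Gaussian. It is independent of the Brownian bridges of $V$ on the two halves, which
are also the bridges of $V'$. So $V'$ is a Brownian motion. Since $\Sigma=\Sigma'$,
the first $d$ rows of $Q'\xi'=Q\xi$ say that $M'_{2\tau}=M_{2\tau}$.

Let $\rho=|S_1-S'_1|=|S_2-S'_2|$. Each block of $Q$ is a product of two factors.
Each factor has operator norm at most $C$ and, by \ref{f:matrix}, changes by at most
$C\rho$ in Frobenius norm between the two pairs. Hence
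$\|\xi-\xi'\|_2=|Q-Q'|\le C\rho$. Now write
\[
M-M'=\int(S^{1/2}-S'^{1/2})\dd V+\int S'^{1/2}\dd(V-V').
\]
By Doob's inequality, the supremum of the first term has $L^2$ norm at most
$C\sqrt\tau\rho$. The second term is bounded by $C\sqrt\tau\,|\xi-\xi'|$. This proves
the case $q=2$. As $M-M'$ is a centred Gaussian process, \ref{f:gauss} gives the
rest.
\end{proof}

We now describe the two processes to be coupled. Let $(W,V)$ be a $2d$-dimensional
Brownian motion on $[0,2]$ for a filtration $(\cF_t)$, and put $\cF_t=\cF_0$ for
$t<0$.

The \emph{target} is given by bounded, measurable, non-anticipating path functionals
$\alpha_t(x)$ and $A_t(x)\ge2I$. They may depend on $\cF_0$, and satisfy
\begin{equation}\label{eq:pathlip}
|\alpha_t(x)-\alpha_t(y)|+|A_t(x)-A_t(y)|\le\Lambda\sup_{s\le t}|x_s-y_s| .
\end{equation}
Put $\beta=(A-I)^{1/2}$. For a continuous forcing $N$, let $X[N]$ be the solution on
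$[0,1]$ of
\begin{equation}\label{eq:forced}
X_t=x_0+\int_0^t\alpha_s(X)\dd s+\int_0^t\beta_s(X)\dd W_s+N_t .
\end{equation}
Suppose that $N$ and $N'$ have square integrable suprema and are adapted to a common
filtration, which contains $\cF_0$ and for which $W$ is a Brownian motion. By
\ref{f:matrix}, $\beta$ is Lipschitz. Picard iteration gives unique solutions, which
are unchanged if the filtration is enlarged with $W$ remaining a Brownian motion.
The inequalities of Doob and Gr\"onwall give
\begin{equation}\label{eq:stability}
\bigl\||X[N]-X[N']|_\infty\bigr\|_2\le Ce^{C\Lambda^2}\bigl\||N-N'|_\infty\bigr\|_2 .
\end{equation}

The \emph{given process} is an It\^o process $\hX$ starting at $x_0$, with bounded
progressively measurable drift $\ha$ and covariance $\hA\ge2I$. Define
\[
\Gamma_t:=\hA_t-A_t(\hX),\qquad
\Delta_t:=\Gamma_t\mathbf 1_{\{|\Gamma_t|\le1/20\}},\qquad
\Gamma^\circ:=\operatorname*{ess\,sup}_{t\le1}|\Gamma_t-\Delta_t| .
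\]
We suppose that $\hX$ is written in the split form
\begin{equation}\label{eq:split}
\mathrm{d}\hX_t=\ha_t\dd t+(\hA_t-I-\Delta_t)^{1/2}\dd W_t+(I+\Delta_t)^{1/2}\dd V_t .
\end{equation}
The matrix $\hA_t-I-\Delta_t$ is either $A_t(\hX)-I$ or $\hA_t-I$, so it is at least
$I$. The split form can always be arranged on an extension of the probability space.
To see this, let $\sigma$ be the $d\times2d$ diffusion matrix in \eqref{eq:split},
let $\widehat M$ be the martingale part of $\hX$, and let $\widetilde W$ be an
independent $2d$-dimensional Brownian motion. By L\'evy's characterisation we may
take
\[
\mathrm{d}(W,V)=\sigma^\top\hA^{-1}\dd\widehat M+(I-\sigma^\top\hA^{-1}\sigma)\dd\widetilde W
\]
on $[0,1]$, and $\mathrm{d}(W,V)=\mathrm{d}\widetilde W$ afterwards.

We remove $\Delta$ by delaying it until it leaves $[0,1]$. Extend $\Delta$ by zero
outside $[0,1]$, and put $D_t=\int_{-\infty}^t\Delta_s\dd s$. With $\tau=2^{-k}$,
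define two continuous functions on $[0,2]$, both affine between consecutive points
of $\tau\mathbb{Z}$:
\begin{itemize}
\item for $k\ge3$, $D^k_t:=D_{t-8\tau}$ at each grid point $t$;
\item for $k\ge4$, $D^{k-1/2}$ equals $D^k$ at the even multiples of $\tau$, and
$D^{k-1}$ at the odd multiples.
\end{itemize}
All these functions equal $0$ at time $0$ and $D_1$ at time $2$. Moreover $D^3=0$ on
$[0,1]$.

\begin{algorithm}[Rotating the noise]\label{alg:rotate}
Fix $n\ge4$. For $k=n,n-1,\dots,4$, with $\tau=2^{-k}$, make two sweeps:
\begin{enumerate}
\item from $D^k$ to $D^{k-1/2}$, on the windows $[2i\tau,(2i+2)\tau]\subset[0,2]$;
\item from $D^{k-1/2}$ to $D^{k-1}$, on the windows
$[(2i+1)\tau,(2i+3)\tau]\subset[0,2]$.
\end{enumerate}
A sweep transforms the increments of the current $V$ in each window as in
Lemma~\ref{l:rotation}. It takes $S_1,S_2$ to be $I$ plus the two slopes of the old
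function, and $S'_1,S'_2$ to be $I$ plus the two slopes of the new one. Increments
outside the windows are kept. Return the final path $V^\star$.
\end{algorithm}

\begin{theorem}\label{thm:coupling}
In the setting above, $(W,V^\star)$ is a Brownian motion independent of $\cF_0$.
Thus $X[V^\star]$ is an It\^o process with drift functional $\alpha$ and covariance
functional $A$. Furthermore
\[
\bigl\||\hX-X[V^\star]|_\infty\bigr\|_2
\le Ce^{C\Lambda^2}\bigl([\ha-\alpha(\hX)]+[\Gamma]+\|\Gamma^\circ\|_4+r_n\bigr),
\]
where $r_n^2:=\E\int_0^1|\Delta_t-\dot D^n_t|^2\dd t$ tends to zero as $n\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: the rotations are well defined.} Fix $k\ge4$, $\tau=2^{-k}$, and a
grid point $t$. The value $D^{k-1}_t$ is $D_{t-16\tau}$ if $t/\tau$ is even, and
$\frac12(D_{t-17\tau}+D_{t-15\tau})$ if it is odd. Therefore
\begin{equation}\label{eq:ahead}
D^k_t,\ D^{k-1/2}_t,\ D^{k-1}_t\quad\text{are $\cF_{t-8\tau}$-measurable},
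\end{equation}
and
\begin{equation}\label{eq:debt}
|D^k_t-D^{k-1}_t|\le8\,\omega_k(\Delta)\le\tfrac{8}{20}\tau .
\end{equation}
The slopes of $D^k$ and $D^{k-1}$ have norm at most $1/20$, so those of $D^{k-1/2}$
have norm at most $9/20$. In either sweep the old and new functions agree at the
ends of every window and outside the windows. The matrices thus satisfy the
conditions of Lemma~\ref{l:rotation}, and
\begin{equation}\label{eq:rho}
|S_1-S'_1|\le8\,\omega_k(\Delta)/\tau .
\end{equation}

\emph{Step 2: the noise stays Brownian.} We claim that before and after each sweep
there is a filtration $(\cH_t)$ with the following properties:
\begin{enumerate}[label=(\roman*)]
\item $\cH_0=\cF_0$, and $(W,V)$ is an $\cH$-Brownian motion for the current $V$;
\item $\cH_t\supseteq\cF_{t-\vartheta}$, where $\vartheta$ is the sum of the window
lengths $2\tau$ over the sweeps already made.
\end{enumerate}
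Initially we take $\cH=\cF$. Before either sweep at scale $k$,
\[
\vartheta\le2\tau+\sum_{j>k}4\cdot2^{-j}=6\tau .
\]
By \eqref{eq:ahead}, the four matrices of a window $[s,s+2\tau]$ are
$\cF_{s-6\tau}$-measurable, and hence $\cH_s$-measurable.

Let $V'$ be the noise after the sweep. Given $\cH_s$, the increments of $W$ and $V$
in the window are independent Brownian motions. Those of $V'$ are a function of
those of $V$ alone. By Lemma~\ref{l:rotation}, the increments of $(W,V')$ in the
window form a Brownian motion independent of $\cH_s$. They are also
$\cH_{s+2\tau}$-measurable. By induction over the windows, the whole future of the
increments of $(W,V')$ after any window endpoint $s$ is a Brownian motion
independent of $\cH_s$. Define
\[
\cH'_t:=\cH_s\vee\sigma(W_r-W_s,\ V'_r-V'_s:\ s\le r\le t)
\qquad\text{for }t\in[s,s+2\tau),
\]
and $\cH'_t:=\cH_t$ at all remaining times. This is a filtration, because
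$\cH'_t\subseteq\cH_{s+2\tau}$ inside the window. The two independence statements
show that $(W,V')$ is an $\cH'$-Brownian motion. Also $\cH'_0=\cF_0$ and
$\cH'_t\supseteq\cH_{(t-2\tau)^+}$. This proves the claim, and with it the first
assertion of the theorem.

\emph{Step 3: the effect of one sweep.} Put
\[
M=\int(I+\dot D^{\mathrm{old}})^{1/2}\dd V,\qquad
M'=\int(I+\dot D^{\mathrm{new}})^{1/2}\dd V' .
\]
By Step~2, these are adapted to $\cH$ and $\cH'$ respectively. Let
\[
\cG_t:=\cH_t\vee\sigma(V_r:\ r\le2).
\]
By (i), the future increments of $W$, the future increments of $V$, and $\cH_t$ are
mutually independent. So $W$ is a $\cG$-Brownian motion. The path $V'$ up to time
$t$ is determined by $V$ and the matrices of the windows which have started by time
$t$. So $\cG$ contains both $\cH$ and $\cH'$, and \eqref{eq:stability} applies to $M$
and $M'$.

By Lemma~\ref{l:rotation}, $M-M'$ vanishes at every window endpoint and outside the
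windows. For each window let
\[
\zeta:=\frac{\sup|M-M'|}{\sqrt\tau\,|S_1-S'_1|},
\]
where the supremum is over the window and $0/0:=0$. Conditioning on $\cH_s$ gives
$\|\zeta\|_q\le C\sqrt q$. There are at most $2^k$ windows. By \eqref{eq:rho},
H\"older's inequality, and \ref{f:max},
\[
\bigl\||M-M'|_\infty\bigr\|_2
\le8\,\tau^{-1/2}\|\omega_k(\Delta)\|_4\,\|\max\zeta\|_4
\le C\sqrt k\,2^{k/2}\|\omega_k(\Delta)\|_4 .
\]

\emph{Step 4: summing the sweeps.} The forcing $M'$ of one sweep is the forcing $M$
of the next. The first is $M^n:=\int(I+\dot D^n)^{1/2}\dd V$, with the original $V$.
The last equals $V^\star$ on $[0,1]$, because $D^3=0$ there. Apply
\eqref{eq:stability} to each sweep, in its own filtration $\cG$, and add the results:
\[
\bigl\||X[M^n]-X[V^\star]|_\infty\bigr\|_2\le Ce^{C\Lambda^2}[\Delta].
\]
Since $\omega_k(\Delta)\le\omega_k(\Gamma)+2^{-k}\Gamma^\circ$, we have
$[\Delta]\le[\Gamma]+C\|\Gamma^\circ\|_4$.

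\emph{Step 5: the initial comparison.} By \eqref{eq:split}, $\hX=X[N]$ with
\[
N=\int(\ha-\alpha(\hX))\dd t
+\int\bigl((\hA-I-\Delta)^{1/2}-\beta(\hX)\bigr)\dd W
+\int(I+\Delta)^{1/2}\dd V .
\]
By \ref{f:matrix}, the second integrand has norm at most $|\Gamma_t-\Delta_t|$. Using
\eqref{eq:chain} and Doob's inequality,
\[
\bigl\||N-M^n|_\infty\bigr\|_2\le[\ha-\alpha(\hX)]+2\|\Gamma^\circ\|_2+2r_n .
\]
Both forcings are $\cF$-adapted, so \eqref{eq:stability} and Step~4 give the stated
bound.

Finally, $\dot D^n$ is the average of $\Delta$ over dyadic blocks, translated by
$8\cdot2^{-n}$. It converges to $\Delta$ in $L^2[0,1]$ for each outcome. Both are
bounded by $1/20$, so $r_n\to0$.
\end{proof}

\subsection{The cost of a sample}

\begin{theorem}\label{thm:sample}
Under Assumptions~\ref{a:reg}--\ref{a:net}, the output of
Algorithm~\ref{alg:sample} satisfies
\begin{equation}\label{eq:wass}
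\cW_2(\hXi,\Xi)\preceq e(\cS)
\end{equation}
for every schedule. For each $\varepsilon\in(0,\frac12]$ there is a schedule with
$\cW_2(\hXi,\Xi)\le\varepsilon$ and
\[
\operatorname{cost}(\cS)\preceq
\begin{cases}
\varepsilon^{-\gamma},&\gamma>2,\\
\varepsilon^{-2}\log^7(1/\varepsilon),&\gamma\le2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put the sampling times in $\cF_0$ and write $\hX$ in split form. Take as target the
exact coefficients $\alpha(t,x_t)$ and $A(t,x_t)$, for which $\Lambda=2L$. As
$\alpha$ and $A^{1/2}$ are Lipschitz, their martingale problem is well posed. Hence
$X[V^\star]$ has the law of $X$.

The processes $\ha-\alpha(\hX)$ and $\Gamma$ are components of $R$ in
Lemma~\ref{l:defect}, so their seminorms are $\preceq e(\cS)$. If
$\Gamma^\circ\neq0$, then $\frac1{20}<\frac1{100}+L\Theta_h(\hX)$. In all cases,
therefore, $\Gamma^\circ\le2L\Theta_h(\hX)$, and so
$\|\Gamma^\circ\|_4\preceq e(\cS)$. Theorem~\ref{thm:coupling}, \eqref{eq:output},
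and the Lipschitz property of $\Phi$ give $\cW_2(\hXi,\Xi)\preceq e(\cS)+r_n$.
Letting $n\to\infty$ proves \eqref{eq:wass}.

Now take $\delta_j=2^{-8-j}$ and $n_j=\lceil\kappa(K-j)\rceil$. Then
\[
e(\cS)\preceq2^{-K}\sum_{i=0}^{K-1}2^{-(\kappa/2-1)i}(1+i)^2,\qquad
\operatorname{cost}(\cS)\preceq2^{\gamma K}\sum_{i=0}^{K-1}2^{(\kappa-\gamma)i}.
\]
If $\gamma>2$, choose $\kappa=1+\gamma/2$, so that both sums are bounded. If
$\gamma\le2$, choose $\kappa=2$, which gives error $\preceq K^32^{-K}$ and cost
$\preceq K4^K$. In either case take the least $K$ for which the error bound is at
most $\varepsilon$.
\end{proof}

The rotations appear only in this proof. They are not needed to draw a sample.

\subsection{The cost of an expectation}\label{sec:mlmc}

Fix $\eta\in(0,1]$ and put $K=\lfloor2/\eta\rfloor+1$. For $\ell\ge1$ let $\cS_\ell$
be the schedule
\[
\delta_j=2^{-8-j\ell},\qquad n_j=2(K+1-j)\ell,\qquad j=1,\dots,K,
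\]
and let $\hXi_\ell$ be its output. Put $\varepsilon_\ell=2^{-K\ell}$ and
$\nu=\max\{2,\gamma\}+2/K$. The time step of $\cS_\ell$ is $\varepsilon_\ell^2$. We
have $\delta_{j-1}\sqrt{h_j}\le\varepsilon_\ell$ and
$2(K+1-j)+\gamma j\le K\nu$, so
\begin{equation}\label{eq:levels}
e(\cS_\ell)\preceq\ell^2\varepsilon_\ell,\qquad
\operatorname{cost}(\cS_\ell)\preceq\varepsilon_\ell^{-\nu}.
\end{equation}

\begin{algorithm}[One coupled pair on level $\ell\ge2$]\label{alg:pair}\leavevmode
\begin{enumerate}
\item Draw the sampling times of $\cS_\ell$, the sampling times of $\cS_{\ell-1}$,
and $(W,V)$, all independently. Take as target
$(\alpha,A)=(\alpha^{\cS_{\ell-1}},A^{\cS_{\ell-1}})$.
\item Simulate the fine path $\hX^{\fine}$ by \eqref{eq:split}, with
$(\ha,\hA)=(\alpha^{\cS_\ell},A^{\cS_\ell})(\hX^{\fine})$. This evaluates both
schedules along the fine path. Record $\Delta$.
\item Run Algorithm~\ref{alg:rotate} with $n=2K\ell$ to obtain $V^\star$.
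\item Simulate the coarse path $\hX^{\coarse}:=X[V^\star]$ by \eqref{eq:forced}.
\item Form $\hXi^{\fine}_\ell$ and $\hXi^{\coarse}_\ell$ as in
Algorithm~\ref{alg:sample}, each from its own path and schedule.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{l:pair}
Under Assumptions~\ref{a:reg}--\ref{a:lip}, $\hXi^{\fine}_\ell$ and
$\hXi^{\coarse}_\ell$ have exactly the laws of $\hXi_\ell$ and $\hXi_{\ell-1}$. The
pair can be computed at cost $\preceq\varepsilon_\ell^{-\nu}$, and
\[
\|\hXi^{\fine}_\ell-\hXi^{\coarse}_\ell\|_2\preceq\ell^2\varepsilon_\ell .
\]
\end{lemma}

\begin{proof}
Let $\cF_0$ be generated by both sets of sampling times, and let
$h=2^{-n}=\varepsilon_\ell^2$.

\emph{Laws.} All coefficients in \eqref{eq:split} are constant on each fine step and
known at its start. Given the past, the fine path on that step is a Brownian motion
with drift $\ha$ and covariance $\hA$, whatever the value of $\Delta$. Its
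conditional law given $\cF_0$ is therefore that of Algorithm~\ref{alg:sample} with
the given fine sampling times. In particular, $\hX^{\fine}$ is independent of the
coarse sampling times. By Theorem~\ref{thm:coupling}, $(W,V^\star)$ is a Brownian
motion independent of $\cF_0$. Since $\beta^2+I=A$, the coarse path and its sampling
times also have the correct joint law.

\emph{Cost.} Each sweep changes $V$ by a function which is affine on every fine
step, and which is computed from $V$ and $D$ on the fine grid. So $(W,V)$ is needed
only at the grid points of $[0,2]$, the sampling times, and the dates. There are
fewer than $2n$ sweeps, of total cost $\preceq\ell/h\preceq\varepsilon_\ell^{-\nu}$.
The remaining cost is covered by \eqref{eq:levels}.

\emph{Distance.} By Assumption~\ref{a:lip}, each $G_j$ is regular with constant
$2L$. The target thus satisfies \eqref{eq:pathlip} with $\Lambda=4KL$, which does not
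depend on $\ell$. By the first part of the proof, Lemma~\ref{l:defect} applies to
$x=\hX^{\fine}$ with either schedule. Call the two errors $R^{\fine}$ and
$R^{\coarse}$. The processes $\ha-\alpha(\hX^{\fine})$ and $\Gamma$ are components of
$R^{\fine}-R^{\coarse}$, so
\[
[\ha-\alpha(\hX^{\fine})]+[\Gamma]\preceq e(\cS_\ell)+e(\cS_{\ell-1})
\preceq\ell^2\varepsilon_\ell .
\]
With $\Theta=\Theta_{\varepsilon_{\ell-1}^2}(\hX^{\fine})$, we also have
$|\Gamma_t|\le\frac1{50}+2L\Theta$. If $\Gamma^\circ\ne0$ then
$2L\Theta>\frac3{100}$. Hence $\Gamma^\circ\le4L\Theta$ and
$\|\Gamma^\circ\|_4\preceq\ell^2\varepsilon_\ell$.

It remains to bound $r_n$. As $\Delta$ is constant on fine steps,
$\dot D^n_t=\Delta_{t-8h}$. The triangle inequality gives
\[
r_n\le\sqrt{8h}+2\|\Gamma^\circ\|_2
+8\Bigl(\E\int_h^1|\Gamma_t-\Gamma_{t-h}|^2\dd t\Bigr)^{1/2}.
\]
Now $\Gamma$ is a component of a signed sum of $2K$ terms of the form
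$H_t=g_j(U_{j,\lfloor t/h_j\rfloor})$. Here $g_j(s)=G_j(s,\hX^{\fine}_s)$, and $h_j$
is a multiple of $h$. For each such term,
\[
\int_h^1|H_t-H_{t-h}|^2\dd t
=h\sum_{1\le i<1/h_j}|g_j(U_{j,i})-g_j(U_{j,i-1})|^2 .
\]
Both times in the $i$th summand lie in the fixed interval $[(i-2)h_j,ih_j]$. By the
regularity of $G_j$ and the oscillation bound in the proof of Lemma~\ref{l:defect},
the summand has expectation $\preceq h_j$. The integral therefore has expectation
$\preceq h$, and so $r_n\preceq\ell^2\varepsilon_\ell$.

Theorem~\ref{thm:coupling} now gives
$\||\hX^{\fine}-\hX^{\coarse}|_\infty\|_2\preceq\ell^2\varepsilon_\ell$. We finish by
applying \eqref{eq:output} to both paths and using the Lipschitz property of $\Phi$.
\end{proof}

\begin{theorem}\label{thm:mlmc}
Let Assumptions~\ref{a:reg}--\ref{a:lip} hold, and let $\eta\in(0,1]$ and
$\varepsilon\in(0,\frac12]$. There is an inference method with budget
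\[
\preceq\varepsilon^{-\max\{2,\gamma\}-\eta}
\]
whose output $\widehat P$ satisfies $\|\widehat P-\E(P(\Xi))\|_2\le\varepsilon$ for
every $1$-Lipschitz functional $P$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:pair}, the identity \eqref{eq:telescope} holds exactly. Estimate its
$\ell$th term by the mean of $N_\ell=(\varepsilon_\ell/\varepsilon_{\ell_*})^2$
independent samples. Use Algorithm~\ref{alg:sample} for $\ell=1$ and
Algorithm~\ref{alg:pair} for $\ell\ge2$.

By \eqref{eq:wass} and \eqref{eq:levels}, the bias is
$\preceq\ell_*^2\varepsilon_{\ell_*}$. One sample on level $\ell$ has variance
$\preceq\ell^4\varepsilon_\ell^2$. For $\ell\ge2$ this follows from
Lemma~\ref{l:pair}. For $\ell=1$, the variance is at most
$\|\hXi_1-\Phi(\bar x)\|_2^2\preceq1$, where $\bar x$ is the constant path $x_0$.
Therefore
\[
\|\widehat P-\E(P(\Xi))\|_2^2
\preceq\ell_*^4\varepsilon_{\ell_*}^2
+\sum_{\ell\le\ell_*}\frac{\ell^4\varepsilon_\ell^2}{N_\ell}
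\preceq\ell_*^5\varepsilon_{\ell_*}^2 .
\]
Since $\nu>2$, the total cost is
\[
\preceq\sum_{\ell\le\ell_*}N_\ell\,\varepsilon_\ell^{-\nu}
=\varepsilon_{\ell_*}^{-2}\sum_{\ell\le\ell_*}\varepsilon_\ell^{2-\nu}
\preceq\varepsilon_{\ell_*}^{-\nu}.
\]
Take the least $\ell_*$ for which the error bound is at most $\varepsilon^2$. Then
$\varepsilon_{\ell_*}^{-1}\preceq\varepsilon^{-1}\log^{5/2}(1/\varepsilon)$. The
logarithm is absorbed because $2/K<\eta$.
\end{proof}

\begin{remark}[Online training]\label{r:training}
Suppose that training $v^\delta$ costs $O(\delta^{-\gamma'})$ with $\gamma'>0$. The
estimator uses only dyadic accuracies down to $2^{-8}\varepsilon_{\ell_*}$, so all
its networks can be trained at cost $O(\varepsilon_{\ell_*}^{-\gamma'})$. Training
and inference together then cost
$O(\varepsilon^{-\max\{2,\gamma,\gamma'\}-\eta})$. In particular, if
$\gamma'\ge\max\{2,\gamma\}$, inference does not raise the exponent set by training.
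\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $d=1$, $x_0=0$, $a=f=0$, and $b(t,x,y)=3+\max\{-1,\min\{y,1\}\}$. Consider
inference methods which must succeed for every scalar field and every family of
networks that satisfy Assumption~\ref{a:net} and are regular with constant $1$. For
each $\eta>0$ there is a $c=c(\gamma,\eta)>0$ such that, for all small
$\varepsilon$, the budget must be at least
\begin{enumerate}[label=(\alph*)]
\item $c\,\varepsilon^{-\gamma}$, to sample $\Xi$ to accuracy $\varepsilon$ in
$\cW_2$;
\item $c\max\{\varepsilon^{-\gamma},\varepsilon^{-2+\eta}\}$, to estimate
$\E(P(\Xi))$ with root mean square error $\varepsilon$ for every $1$-Lipschitz $P$;
\item $c\,\varepsilon^{-2-\gamma}$, to approximate the solution $X_1$ of
\eqref{eq:closed} with $L^2$ error $\varepsilon$, even with free access to the whole
path of $W$;
\item $c\,\varepsilon^{-2-\gamma}$, to estimate $\E(\max_tv(t,X_t))$ with root mean
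square error $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a field with $|v|\le\rho\le1$, take $v^\delta=0$ if $\delta\ge\rho$, and
$v^\delta=v$ otherwise. Call an evaluation \emph{informative} if $\delta<\rho$. A
method with budget $\mathcal C$ makes at most $q:=\mathcal C\rho^\gamma$ informative
evaluations.

\emph{Parts (a) and (b).} Take $v\equiv\pm\rho$ with $\rho=2\varepsilon$. The two
values of $\E|X_1|=(3\pm\rho)\sqrt{2/\pi}$ differ by more than $2\varepsilon$. So the
two laws of $\Xi$ are also more than $2\varepsilon$ apart. If $q<1$, the output has
the same law in both cases, and the method fails in one of them. This gives the bound
$c\,\varepsilon^{-\gamma}$ in both parts.

For the other bound in (b), take $v=0$, so that $X=3W$. We use Bakhvalov's theorem
\cite[Section 2.2.9]{novak}. It states that a randomised method with $N$ evaluations
has worst case error at least $c_rN^{-1/2-1/r}$ for integrating $1$-Lipschitz
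functions on $[0,1]^r$. Standardise the $r$ increments of $X$ on a uniform grid, and
apply the Gaussian distribution function to each. This is a Lipschitz map which sends
$X$ to a uniform point of $[0,1]^r$. Each such integral is thus a fixed multiple of
some $\E(P(\Xi))$. Hence $\mathcal C\ge c\,\varepsilon^{-2r/(r+2)}$, and we take $r$
large.

\emph{Part (c).} Let $N$ be an integer, $\rho=N^{-1/2}$, and
$\psi(r)=\max\{0,\min\{r,1-r\}\}$. With independent symmetric signs $\sigma_i$, put
\[
v(t)=\rho\sum_{i=0}^{N-1}\sigma_i\psi(Nt-i).
\]
Then $|v(t)-v(s)|\le\min\{\rho N|t-s|,\rho\}\le|t-s|^{1/2}$, and
\[
X_1=3W_1+\sum_i\sigma_i\zeta_i,\qquad \zeta_i=\rho\int_0^1\psi(Nt-i)\dd W_t .
\]
The $\zeta_i$ are independent centred Gaussian variables with variance
$s^2=\rho^2/(12N)$. Let each informative evaluation reveal the sign of the cell
$[i/N,(i+1)/N)$ in which it is made, and let $\mathcal I$ be the set of revealed
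cells. Given $W$, the method's random numbers, and the revealed signs, the other
signs are still independent and symmetric. The mean square error, averaged over the
signs, is therefore at least
\[
\E\sum_{i\notin\mathcal I}\zeta_i^2
\ge Ns^2-\sqrt q\,\Bigl(\sum_i\E\zeta_i^4\Bigr)^{1/2}
=\bigl(N-\sqrt{3qN}\bigr)s^2 .
\]
If $q\le N/12$, this is at least $1/(24N)$. Choose the largest $N$ with
$1/(24N)>\varepsilon^2$. Success then requires $\mathcal C>N^{1+\gamma/2}/12$.

\emph{Part (d).} Again let $\rho=N^{-1/2}$, and suppose $q\le N/2$. When the method
runs on $v=0$, some cell $i$ receives an informative evaluation with probability at
most $\frac12$. Run the method with the same random numbers on
$v(t)=\rho\,\psi(Nt-i)$. With probability at least $\frac12$ the two outputs agree,
while the true values are $0$ and $\rho/2$. The two mean square errors thus sum to at
least $\rho^2/16$. Choose the largest $N$ with $1/(32N)>\varepsilon^2$. Success then
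requires $\mathcal C>N^{1+\gamma/2}/2$.
\end{proof}

\begin{remark}[Scope]
These are bounds on inference. They do not apply to methods which use $\phi$ and $g$
to solve \eqref{eq:fbsde} afresh. The fields in (c) and (d) correspond to the driver
$\phi=\dot v$, whose size grows as $\varepsilon\to0$. If $v$ must be Lipschitz in
time, the same proofs with $\rho=1/N$ give $c\,\varepsilon^{-1-\gamma}$. For exactly
known coefficients, sharper forms of the bound $\varepsilon^{-2+\eta}$ are given in
\cite{cdmr}.
\end{remark}

\begin{remark}[Four-way differences]\label{r:fourway}
Consider the terminal values of Euler schemes which share one Brownian path, with
dyadic network errors $\delta$ and dyadic steps $\Delta t$. Suppose their four-way
differences had $L^2$ norm $O(\delta\,\Delta t^{1/2})$, uniformly under our
assumptions. Summing those with $\delta\,\Delta t^{1/2}\ge\varepsilon$ would give
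strong error $\varepsilon$ at cost $\varepsilon^{-\max\{2,\gamma\}}$, both up to
logarithms. This contradicts (c). The natural product bound for the four-way
differences of \cite{sm} therefore needs assumptions stronger than ours.
\end{remark}

\section{Future research}\label{sec:future}

\subsection{Weaker assumptions}

Ellipticity keeps the held covariance positive and supplies the additive noise which
we rotate. We do not know the optimal exponent for expectations without it. We have
also not treated unbounded coefficients, or networks which are accurate only in mean
square along the solution. The latter is closer to what training controls.

\subsection{Constants and the loss in the exponent}

The loss $\eta$ arises because the Lipschitz constant of the coarse scheme grows with
the number of networks, which enters \eqref{eq:stability} exponentially.
Theorem~\ref{thm:sample} suggests that $O(\varepsilon^{-\gamma})$ may be attainable
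for expectations when $\gamma>2$, but we have not proved this. Our constants are not
optimised and we report no experiments, so the accuracy at which the method becomes
worthwhile in practice remains to be measured.

\section{Conclusions}\label{sec:conclusions}

For bounded, regular, uniformly elliptic coupled equations with a regular field and
uniformly regular networks, the optimal inference exponent for Lipschitz functionals
of $\Xi$ is $\max\{2,\gamma\}$. Up to an arbitrarily small loss, the whole
computation costs as much as plain Monte Carlo sampling or one call to an
$\varepsilon$-accurate network, whichever is larger. Strong approximation under the
same assumptions cannot improve on the exponent $2+\gamma$.

This answers the question of \cite{sm} about which network a level should use. Each
level should use several. A correction of size $\delta$ is refreshed about
$(\delta/\varepsilon)^2$ times along a path of accuracy $\varepsilon$, and
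neighbouring levels are coupled by rotating their Brownian increments.

\begin{thebibliography}{99}\footnotesize

\bibitem{ajk} A.~Alfonsi, B.~Jourdain, and A.~Kohatsu-Higa. Pathwise optimal
transport bounds between a one-dimensional diffusion and its Euler scheme.
\emph{Ann. Appl. Probab.} 24 (2014), 1049--1080.

\bibitem{bn} D.~Belomestny and T.~Nagapetyan. Multilevel path simulation for weak
approximation schemes. arXiv:1406.2581, 2014.

\bibitem{cdmr} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter.
Infinite-dimensional quadrature and approximation of distributions.
\emph{Found. Comput. Math.} 9 (2009), 391--429.

\bibitem{cmt} A.~B.~Cruzeiro, P.~Malliavin, and A.~Thalmaier. Geometrization of
Monte-Carlo numerical analysis of an elliptic operator: strong approximation.
\emph{C. R. Math. Acad. Sci. Paris} 338 (2004), 481--486.

\bibitem{davie} A.~M.~Davie. KMT theory applied to approximations of SDE. In
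\emph{Stochastic Analysis and Applications 2014}, Springer, 2014.

\bibitem{ehj} W.~E, J.~Han, and A.~Jentzen. Deep learning-based numerical methods
for high-dimensional parabolic partial differential equations and backward
stochastic differential equations. \emph{Commun. Math. Stat.} 5 (2017), 349--380.

\bibitem{fsyl} Z.~Fan, Y.~Sun, S.~Yang, and Y.~Lu. Physics-informed inference time
scaling via simulation-calibrated scientific machine learning. arXiv:2504.16172,
2025.

\bibitem{fl} G.~Flint and T.~Lyons. Pathwise approximation of SDEs by coupling
piecewise abelian rough paths. arXiv:1505.01298, 2015.

\bibitem{ghrs} T.~Gerstner, B.~Harrach, D.~Roth, and M.~Simon. Multilevel Monte
Carlo learning. arXiv:2102.08734, 2021.

\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.} 56 (2008), 607--617.

\bibitem{hnt} A.-L.~Haji-Ali, F.~Nobile, and R.~Tempone. Multi-index Monte Carlo:
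when sparsity meets sampling. \emph{Numer. Math.} 132 (2016), 767--806.

\bibitem{hl} J.~Han and J.~Long. Convergence of the deep BSDE method for coupled
FBSDEs. arXiv:1811.01165, 2018.

\bibitem{heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In
\emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179,
Springer, 2001.

\bibitem{hjkn} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, and T.~A.~Nguyen. Overcoming
the curse of dimensionality in the numerical approximation of backward stochastic
differential equations. \emph{J. Numer. Math.} 31 (2023), 1--28.

\bibitem{jacot} A.~Jacot. Polynomial speedup in diffusion models with the multilevel
Euler-Maruyama method. arXiv:2603.24594, 2026.

\bibitem{kmt} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial
sums of independent RV's, and the sample DF.~I. \emph{Z. Wahrsch. Verw. Gebiete} 32
(1975), 111--131.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
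Springer, 1991.

\bibitem{mpy} J.~Ma, P.~Protter, and J.~Yong. Solving forward-backward stochastic
differential equations explicitly: a four step scheme. \emph{Probab. Theory Related
Fields} 98 (1994), 339--359.

\bibitem{mp} P.~M.~Morkisz and P.~Przyby{\l}owicz. Optimal pointwise approximation
of SDE's from inexact information. \emph{J. Comput. Appl. Math.} 324 (2017),
85--100.

\bibitem{novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in
Numerical Analysis}. Lecture Notes in Math. 1349, Springer, 1988.

\bibitem{pt} S.~Park and S.~Tu. Integration matters for learning PDEs with backward
SDEs. arXiv:2505.01078, 2025.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in
Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{pw} E.~Priola and F.-Y.~Wang. Gradient estimates for diffusion semigroups
with singular coefficients. \emph{J. Funct. Anal.} 236 (2006), 244--264.

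\bibitem{raissi} M.~Raissi. Forward-backward stochastic neural networks: deep
learning of high-dimensional partial differential equations. arXiv:1804.07010, 2018.

\bibitem{sm} O.~Sheridan-Methven. Convergence proofs and strong error bounds for
forward-backward stochastic differential equations using neural network simulations.
arXiv:2411.01306, 2024.

\end{thebibliography}
\end{document}
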